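\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Des}{\mathrm{Des}}
\newcommand{\eps}{\varepsilon}

\title{Adaptivity Complexity of Near-Optimal Causal Graph Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choo and Shiragur showed that $r\le\log n$ rounds of atomic interventions recover a causal graph on $n$ nodes at $O(rn^{1/r})$ times the cost of verifying it.
Their guarantee stops improving at $r=\log n$, where the ratio is $O(\log n)$.
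We ask how many rounds are needed to come within a factor $1+\eps$ of the worst case cost of the best fully adaptive algorithm for the given essential graph.
We prove that $O(\eps^{-1}\log^2(2/\eps)\log n)$ rounds suffice on every essential graph, and we construct graphs on which $\Omega(\eps^{-1}\log(\eps n))$ rounds are necessary.
The answer is therefore $\Theta(\log n)$ for every fixed $\eps$, and its dependence on $\eps$ is determined up to a factor polylogarithmic in $1/\eps$.
Matching the fully adaptive optimum exactly takes $\Theta(n)$ rounds in the worst case.
\end{abstract}

\section{Introduction}

Observational data identifies a causal directed acyclic graph (DAG) only up to Markov equivalence.
The edges that stay unoriented in its essential graph have to be resolved by interventions.
An experimenter who sees each outcome before choosing the next intervention may need far fewer of them than one who plans everything in advance, but she cannot run them in parallel.

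Choo and Shiragur \cite{CS23} quantified this trade-off.
With $r\le\log n$ rounds, their algorithm uses $O(rn^{1/r}\cdot\nu_1(G^*))$ atomic interventions.
Here the verification number $\nu_1(G^*)$ is the least number of interventions that confirm the true DAG $G^*$.
Their bound is tight on paths, where even a fully adaptive algorithm pays $\Omega(\log n)$ although $\nu_1=1$.
The worst case ratio to $\nu_1$ thus cannot distinguish $\log n$ rounds from $n$ rounds.
It leaves open whether $\log n$ rounds lose a logarithmic factor against full adaptivity or lose nothing.
Choo and Shiragur conclude by asking for an understanding of the optimal $r$-round cost itself.
We study how quickly this cost converges to the fully adaptive one.

\paragraph{Problem setup}
An \emph{$r$-adaptive algorithm} receives the essential graph $G$ of an unknown DAG and chooses $r$ batches of atomic interventions.
Each batch may depend on the outcomes of earlier batches, and at the end the DAG must be determined.
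Let $\opt_r(G)$ be the least number of interventions that a deterministic $r$-adaptive algorithm can guarantee over all DAGs with essential graph $G$.
Let $\opt(G)=\min_r\opt_r(G)$ be the fully adaptive optimum.
Our object of study is
\[
R(n,\eps)=\min\bigl\{r\ge1:\ \opt_r(G)\le(1+\eps)\,\opt(G)\text{ for all essential graphs $G$ on at most $n$ nodes}\bigr\}.
\]

\subsection{Contributions}

As in \cite{CS23}, we assume causal sufficiency, faithfulness and infinitely many samples.
Our first result says that logarithmically many rounds are nearly as good as full adaptivity on every input.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a constant $c$ such that, for every essential graph $G$ on $n\ge2$ nodes, every integer $m\ge8$ and every $r\ge c\,m\log n$,
\[
\opt_r(G)\le\Bigl(1+\frac{c\log^2m}{m}\Bigr)\opt(G).
\]
\end{theorem}

For the same number of rounds, \cite{CS23} gives $\opt_r(G)=O(\log n)\cdot\opt(G)$.
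Our second result shows that the error term cannot in general be reduced below order $1/m$.

\begin{theorem}[Worst case lower bound]\label{thm:lower}
Let $g\ge6$ and $s\ge1$ be integers and let $k=8gs$.
There is a connected undirected essential graph $G$ on at most $16^gk$ nodes such that
\[
\opt(G)\le k+g
\qquad\text{and}\qquad
\opt_r(G)\ge k+\tfrac43g-1\quad\text{for all }r<k/4 .
\]
\end{theorem}

One should think of $g$ as $\log n$ and of $s$ as $1/\eps$.
The number of rounds must then be at least the \emph{product} of the two, up to a constant.

\begin{corollary}\label{cor:main}
For $n\ge2$ and $0<\eps\le1$,
\[
\Omega\Bigl(\min\Bigl\{n,\frac{\log(2+\eps n)}{\eps}\Bigr\}\Bigr)
\ \le\ R(n,\eps)\ \le\
O\Bigl(\frac{\log n}{\eps}\cdot\log^2\frac2\eps\Bigr).
\]
In particular $R(n,\eps)=\Theta(\log n)$ for each fixed $\eps\in(0,1]$.
Moreover, $R(n,0)=\Theta(n)$.
\end{corollary}

\paragraph{Remark}
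Both theorems count rounds and interventions, and place no limit on computation.
The algorithm behind Theorem~\ref{thm:upper} uses optimal sequential strategies for subgraphs, and we do not claim that it runs in polynomial time.

\subsection{Outline}

Section~\ref{sec:prelims} gives preliminaries and related work.
Section~\ref{sec:warmup} studies cliques, where large batches are almost harmless, and fans, where the order of two interventions matters.
Section~\ref{sec:full} develops these two observations into the two theorems.
Open questions appear in Section~\ref{sec:conclusion}, and the preliminary lemmas are proved in Appendix~\ref{sec:deferred}.

\section{Preliminaries}\label{sec:prelims}

We write $[k]=\{1,\dots,k\}$ and take logarithms to base 2.

\subsection{Graph notations}

We identify an induced subgraph with its vertex set.
Adjacency is written $u\sim v$.
For a vertex set $C$, let $N(C)$ be the set of vertices outside $C$ with a neighbor in $C$, and let $N[C]=C\cup N(C)$.
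A vertex is \emph{universal} if it is adjacent to all other vertices.
The \emph{join} of two graphs is their disjoint union together with all edges between them.
In a DAG, $\Pa(v)$ is the set of parents of $v$, and $\Des[v]$ consists of $v$ and its descendants.
A DAG orders each clique linearly.

\subsection{Chordal graphs}

An orientation of an undirected graph is \emph{moral} if it is acyclic and every parent set is a clique.
We use the following standard facts; see \cite{BP93}.
A graph has a moral orientation if and only if it is chordal.
In that case any clique, in any order, begins a topological order of some moral orientation.
In a chordal graph, the common neighbors of two non-adjacent vertices form a clique.
The maximal cliques of a connected chordal graph are the nodes of a \emph{clique tree}, in which the nodes containing any given vertex form a subtree.

A \emph{branch} of a clique $K$ in $H$ is a connected component of $H-K$.
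The next lemma is a weighted form of the clique separator theorem of \cite{GRE84}.

\begin{lemma}\label{lem:centroid}
For any list of cliques in a connected chordal graph, there is a maximal clique $K$ such that each branch of $K$ meets at most half of the cliques on the list.
\end{lemma}

We call $K$ a \emph{centroid} for the list.
A centroid for a vertex set is a centroid for its list of singletons.

Following \cite{PSS22}, we measure a chordal graph $H$ by
\[
d(H)=|V(H)|-\#\{\text{maximal cliques of }H\}.
\]
For a branch $C$ of a maximal clique, put $w(C)=|C|-\#\{\text{maximal cliques of $H$ that meet }C\}$.
Given a moral orientation $D$, let $Z(D)$ be the set of vertices $v$ for which $\Pa(v)\cup\{v\}$ is \emph{not} a maximal clique.

\begin{lemma}\label{lem:count}
Let $D$ be a moral orientation of a connected chordal graph $H$, let $K$ be a maximal clique, and let $C$ be a branch of $K$.
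\begin{enumerate}
\item[(a)] $|Z(D)|=d(H)$.
\item[(b)] $0\le w(C)\le|Z(D)\cap C|\le w(C)+|N(C)\setminus Z(D)|$.
\item[(c)] The values $w(C)$ of all branches of $K$ sum to $d(H)+1-|K|$. In particular $|K|\le d(H)+1$.
\item[(d)] Every clique inside $N[C]$ has at most $|N(C)|+w(C)+1$ vertices.
\end{enumerate}
\end{lemma}

\subsection{Causal graph basics}

We use the characterization of Hauser and B\"uhlmann \cite[Theorems 10 and 18, Propositions 15 and 16]{HB12}.
Deleting the oriented arcs of an essential graph leaves an undirected chordal graph, whose moral orientations correspond to the DAGs of the equivalence class.
Every undirected chordal graph is itself an essential graph.
We therefore take $G$ to be chordal and the unknown to be a moral orientation $D$ of $G$.
An intervention on $v$ reveals the directions of the edges at $v$.

For $I\subseteq V(G)$, let $G^I$ be the spanning subgraph of edges whose directions are still undetermined after intervening on each vertex of $I$.
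It depends on $D$.
We call its connected components (the chain components) \emph{pieces}.
Each vertex of $I$ is a piece by itself.
A vertex \emph{dominates} a piece if it is a parent of every vertex of the piece.

\begin{theorem}[\cite{HB12}]\label{thm:hb}
Pieces are induced chordal subgraphs of $G$.
The orientations consistent with the outcomes are exactly those obtained from $D$ by giving each piece an arbitrary moral orientation.
A vertex outside a piece that has an arc into the piece dominates it.
\end{theorem}

Each piece is thus an independent instance of the problem, unaffected by interventions outside it.

\begin{lemma}\label{lem:pieces}
Let $H$ be a connected chordal graph with hidden orientation $D$, and let $H'$ be a piece of $H^I$.
\begin{enumerate}
\item[(a)] $d(H')\le|Z(D)\cap H'|$. Hence the values of $d$ on all pieces sum to at most $d(H)$.
\item[(b)] If $v\notin H'$, then $H'$ is either contained in $\Des[v]$ or disjoint from it.
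\item[(c)] Suppose $H'$ meets two different branches $C_1,C_2$ of a clique. If $v_1\in N(C_1)$ and $v_2\in N(C_2)$ lie outside $H'$, possibly with $v_1=v_2$, then $v_1$ or $v_2$ dominates $H'$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:opt}
The function $\opt$ is additive over connected components, and $\opt(G^I)\le\opt(G)$ for all $I$ and $D$.
\end{lemma}

\begin{definition}[Loss]
The \emph{loss} of intervening on $I$ in $H$ is $|I|+\opt(H^I)-\opt(H)$.
\end{definition}

The loss is at most $|I|$, and losses add up over pieces and over successive batches.
An algorithm that incurs total loss $\lambda$ and then continues optimally uses at most $\opt(G)+\lambda$ interventions.
All our bounds on loss hold for every hidden orientation.

\subsection{Related work}

\paragraph{Adaptive search}
Squires et al.\ \cite{SMG20} introduced lower bounds that apply to every DAG in an equivalence class.
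Choo, Shiragur and Bhattacharyya \cite{CSB22} characterized $\nu_1$ and used clique separators to search with $O(\nu_1\log n)$ interventions.
We need the following bound of Porwal, Srivastava and Sinha.

\begin{theorem}[\cite{PSS22}]\label{thm:pss}
Every set of atomic interventions that determines a moral orientation of $G$ has size at least $d(G)/2$.
In particular, $d(G)\le2\,\opt(G)$.
\end{theorem}

Shiragur, Zhang and Uhler \cite{SZU23} split an essential graph into pieces of half the size by a randomized binary search along a separating clique.
Lemma~\ref{lem:resolve} borrows their idea of following the one large piece along the clique.
A deterministic algorithm can be forced to intervene on much of the clique, so we bound the loss instead of the number of interventions.

\paragraph{Search in few rounds}
The closest earlier result is the following.

\begin{theorem}[\cite{CS23}]\label{thm:cs}
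Let $1\le r\le\log n$.
There is an $r$-adaptive algorithm that uses $O(rn^{1/r}\nu_1(G^*))$ atomic interventions.
If $G$ is a path on $n$ nodes, then $\opt_r(G)=\Omega(rn^{1/r})$.
\end{theorem}

Algorithms with few rounds have also been compared with the fully adaptive optimum in stochastic covering and adaptive submodular optimization \cite{AAK19,EKM21,GGN21}.
For example, \cite{GGN21} obtain the ratio $O(rh^{1/r}\log h)$ for the expected cost of decision trees with $h$ hypotheses.
These general results do not give ratios close to 1, and an equivalence class may contain $n!$ DAGs.

\section{Warmup: Cliques and Fans}\label{sec:warmup}

\subsection{Cliques}

A clique on $t$ vertices has $\opt=t-1$, because an adversary can declare each intervened vertex to be first among those that remain (compare \cite{EGS06}).
Intervening on a whole clique in one round therefore has loss 1.
This extends to universal vertices.

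\begin{lemma}\label{lem:universal}
Intervening on a set $U$ of universal vertices of a chordal graph $H$ has loss at most 1.
\end{lemma}
\begin{proof}
The moral orientations that put $U$ first consist of an arbitrary order of $U$ and an arbitrary moral orientation of $H-U$.
So $\opt(H)\ge|U|-1+\opt(H-U)$ by additivity.
After intervening on $U$, we can finish by running an optimal algorithm for $H-U$.
So $\opt(H^U)\le\opt(H-U)$.
\end{proof}

It extends further to any batch in which the outside vertices have similar numbers of neighbors.

\begin{lemma}\label{lem:batch}
Let $B$ be a clique in a connected chordal graph $H$, and let $Q\subseteq B$.
Suppose that the numbers $|N(x)\cap Q|$ for $x\notin B$ differ by at most $\Delta\ge0$.
Then intervening on $Q$ has loss at most $\Delta+4$.
\end{lemma}
\begin{proof}
Let $a$ and $b$ be the smallest and largest of these numbers, with $a=b=0$ if $B=V(H)$.
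List $Q$ as $q_1,\dots,q_t$ in the order of the hidden orientation, and split it into
\[
Q^-=\{q_i:i<a\},\qquad Q^0=\{q_i:a\le i\le b+1\},\qquad Q^+=\{q_i:i>b+1\}.
\]
For the analysis, suppose that we intervene on $Q^0$ first.
This has loss at most $\Delta+2$.
We show that each of $Q^-$ and $Q^+$, if nonempty, consists of universal vertices of a single piece of $H^{Q^0}$.
Lemma~\ref{lem:universal} then completes the proof.

\emph{The set $Q^-$.}
Let $A=V(H)\setminus\Des[q_a]$.
A vertex $x\in A\setminus B$ has at least $a$ neighbors in $Q$, so it is adjacent to some $q_j$ with $j\ge a$.
Since $x\in A$, we have $x\to q_j$, and by morality $x$ is adjacent to all of $Q^-$.
Thus the vertices of $Q^-$ are universal in $H[A]$, which is therefore connected.
No arc enters $A$, and $A$ is disjoint from $Q^0$.
So $H[A]$ may be given any moral orientation without changing the outcomes, and all its edges are undetermined.
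By Lemma~\ref{lem:pieces}(b), $A$ is a piece.

\emph{The set $Q^+$.}
Let $B^+$ be the set of vertices of $B$ that come after $q_{b+1}$.
No vertex outside $B$ is adjacent to all of $q_1,\dots,q_{b+1}$.
By morality, the parents of a vertex of $B^+$ are then exactly its predecessors in $B$.
Hence consecutive vertices $y\to y'$ of $B^+$ satisfy $\Pa(y')=\Pa(y)\cup\{y\}$.
Reversing such an edge gives a Markov equivalent DAG \cite{Chi95}, so $B^+$ lies in one piece.
By Lemma~\ref{lem:pieces}(b), this piece lies in $\Des[q_{b+1}]$.
The vertices $q_1,\dots,q_{b+1}$ are outside it and so dominate it.
The piece is therefore exactly the clique $B^+$.
\end{proof}

\subsection{Fans}

Consider the fan obtained by joining a vertex $x$ to the path $v\sim u\sim z_1\sim z_2\sim z_3$.

\begin{lemma}\label{lem:fan}
Every moral orientation of this fan has the following properties.
\begin{enumerate}
\item[(a)] If $z_1\to u$, then $x\to v$.
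\item[(b)] If $u\to z_1$, then $z_1\to z_2\to z_3$.
\item[(c)] If $v\to x$, then $x\to z_i$ for $i=1,2,3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (b) and (c) are immediate from morality.
For (a), morality gives $u\to v$.
If $v\to x$, then acyclicity forces $z_1\to x$, contradicting (c).
\end{proof}

An algorithm that starts with $u$ needs at most three interventions.
It continues with $x,z_2$ if $z_1\to u$, and with $v,x$ otherwise.
An algorithm that starts with $v$ may be told that $v$ is last, and it then needs four in total by the next lemma.

\begin{lemma}\label{lem:join}
The join of a clique on $a$ vertices with a path on four vertices has $\opt\ge a+2$.
\end{lemma}
\begin{proof}
The adversary declares each intervened clique vertex to be first among all remaining vertices.
At some point the algorithm must intervene on a path vertex $p$.
Suppose that $a'$ clique vertices remain at that time.
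Together with the end edge of the path that avoids $p$, they form a clique of size $a'+2$.
The adversary puts this clique next, in an order not yet decided, and follows it with the other two path vertices in their order along the path.
This determines the outcome at $p$.
The total cost is at least $(a-a')+1+(a'+1)$.
\end{proof}

\section{Full generality}\label{sec:full}

\subsection{Upper bound}

Let $\ell=\max\{16,\lceil\log n\rceil\}$.
All graphs in this subsection have at most $n$ vertices.
We aim to cut $G$, quickly and with small loss, into pieces with $\opt\le m\ell$.
These can then be solved optimally and in parallel in $m\ell$ rounds.

We measure progress by $d$.
We first remove the configurations that make clique separators expensive (Lemma~\ref{lem:flatten}).
We then reduce $d$ by intervening on separators (Lemmas~\ref{lem:flat} and~\ref{lem:resolve}).
Pieces in which $d$ is small but $\opt$ is still large need a separate argument (Lemma~\ref{lem:chase}).

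\begin{definition}[Flat graphs]
A triple $(x,y,z)$ of vertices is \emph{$\theta$-rich} if $x$ and $y$ are distinct and non-adjacent and $|(N(x)\cap N(y))\setminus N(z)|\ge\theta$.
A graph with no $\theta$-rich triple is \emph{$\theta$-flat}.
\end{definition}

A triple that is rich in an induced subgraph is rich in the whole graph, so pieces inherit flatness.

\begin{lemma}\label{lem:flat}
A connected $\theta$-flat chordal graph $H$ has a maximal clique $K$ with the following properties, for every hidden orientation.
\begin{enumerate}
\item[(a)] Intervening on all of $K$ has loss at most $\theta+4$.
\item[(b)] After any interventions, every piece $H'$ disjoint from $K$ has $d(H')\le d(H)/2+\theta+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix any moral orientation $D_0$ and let $K$ be a centroid for $Z(D_0)$.
By Lemma~\ref{lem:count}(a,b), every branch has $w(C)\le d(H)/2$.

For (a), take $x,z\notin K$.
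By maximality, some $y\in K$ is not adjacent to $x$, and then $N(x)\cap K\subseteq N(x)\cap N(y)$.
Flatness gives $|N(x)\cap K|-|N(z)\cap K|<\theta$.
Now apply Lemma~\ref{lem:batch} with $Q=B=K$.

For (b), list $K$ as $v_1,\dots,v_t$ in the order of the hidden orientation $D$.
Suppose $i<t$ and $v_i\notin Z(D)$.
Then $\Pa(v_i)\cup\{v_i\}$ is a maximal clique, so some parent $x_i$ of $v_i$ is not adjacent to $v_{i+1}$.
Morality and acyclicity give $N(x_i)\cap K=\{v_1,\dots,v_i\}$.
If $i<j<t$ are two such indices, flatness applied to $(x_j,v_t,x_i)$ gives $j-i<\theta$.
Hence $|K\setminus Z(D)|\le\theta+2$.
The piece $H'$ lies in one branch, so the claim follows from Lemmas~\ref{lem:pieces}(a) and~\ref{lem:count}(b).
\end{proof}

The next lemma is the main step.
It produces flatness using only $O(d/\theta)$ interventions per round.

\begin{lemma}\label{lem:flatten}
Let $H$ be a connected chordal graph and let $\theta\ge2$.
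All pieces can be made $\theta$-flat in $O(\ell)$ rounds with $O(\ell\,d(H)/\theta)$ interventions.
\end{lemma}
\begin{proof}
Let $d=d(H)$, and suppose that the set $\Phi$ of rich triples is nonempty.
We construct a batch $I$ of size $O(d/\theta)$ such that every piece of $H^I$ contains at most $0.85|\Phi|$ of these triples.
Repeating this in all non-flat pieces proves the lemma, since $|\Phi|\le n^3$ and the values of $d$ on the pieces sum to at most $d$.

For $\phi=(x,y,z)\in\Phi$, let $B_\phi=N(x)\cap N(y)$ and $U_\phi=B_\phi\cap N(z)$.
The set $B_\phi\cup\{x\}$ is a clique, so $d\ge\theta$.
Given a maximal clique $M$, either $B_\phi\subseteq M$, or $B_\phi$ meets exactly one branch $C$ of $M$.
We say that $\phi$ \emph{sits in} $M$ or in $C$, respectively.
In the second case $x,y\in N[C]$, and at least one of them lies in $C$ because they are non-adjacent.
Lemma~\ref{lem:count}(d) then gives
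\begin{equation}\label{eq:sit}
|U_\phi|+\theta\le|B_\phi|\le|N(C)|+w(C).
\end{equation}

\paragraph{Two levels of centroids}
Let $K$ be a centroid for the list $(B_\phi)_{\phi\in\Phi}$.
A triple sitting in a branch $C$ of $K$ is \emph{far} if $|N(C)\setminus U_\phi|\ge\theta/4$, and \emph{near} otherwise.
A near triple satisfies
\begin{equation}\label{eq:near}
|B_\phi|\ge|N(C)|+3\theta/4,
\end{equation}
so $w(C)\ge3\theta/4$ by \eqref{eq:sit}.
Thus $O(d/\theta)$ branches have near triples.

For each such branch $C$, let $K_C$ be a centroid in $H$ for the cliques $B_\phi$ of its near triples.
The clique $K_C$ meets $C$, since otherwise one branch of $K_C$ would contain $C$ and meet all these cliques.
Hence $K_C\subseteq N[C]$ and $K_C\ne K$.
Call the branch of $K_C$ that contains $K\setminus K_C$ its \emph{back branch}.

Some near triple $\phi$ of $C$ does not sit in the back branch.
For this triple $B_\phi\cap K\subseteq K_C$, and therefore $|K_C\cap N(C)|\ge|U_\phi\cap N(C)|\ge|N(C)|-\theta/4$.
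By Lemma~\ref{lem:count}(d),
\[
|K_C\cap C|\le w(C)+1+\theta/4\le2w(C).
\]
By Lemma~\ref{lem:count}(c), the set $W=K\cup\bigcup_CK_C$ has size $O(d)$.

\paragraph{Choosing the batch}
Give each $\phi\in\Phi$ a \emph{target}, which is a subset of $W$, as follows.
\begin{enumerate}
\item[(i)] If $\phi$ sits in $K$, or is a near triple of $C$ that sits in $K_C$, its target is $B_\phi\setminus U_\phi$.
\item[(ii)] If $\phi$ is a far triple of $C$, its target is $N(C)\setminus U_\phi$.
\item[(iii)] If $\phi$ is a near triple of $C$ that sits in a branch $C'$ of $K_C$, its target is $N(C')\cap C$.
\end{enumerate}
Targets of types (i) and (ii) have size at least $\theta/4$.

Targets of type (iii) are nonempty.
Indeed, $C'$ contains a vertex of $B_\phi\subseteq N[C]$.
Walk from that vertex through $C$ to $K_C\cap C$.
The first vertex of $K_C$ on the walk lies in $N(C')\cap C$.

If $C'$ is not the back branch, then it avoids $K$ and meets $N[C]$, so $C'\subseteq C$.
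Applying \eqref{eq:sit} to $C'$ and then using \eqref{eq:near}, we get
\[
|N(C')\cap C|\ge|N(C')|-|N(C)|\ge|B_\phi|-w(C')-|N(C)|\ge3\theta/4-w(C').
\]
This is at least $\theta/4$ unless $w(C')>\theta/2$.
These sets $C'$ are pairwise disjoint, even for different $C$, so Lemma~\ref{lem:count}(a,b) shows that at most $2d/\theta$ of them have $w(C')>\theta/2$.
Counting the back branches too, only $O(d/\theta)$ distinct targets are smaller than $\theta/4$.
Put one vertex of each into $I$.

Next add $\lceil12|W|/\theta\rceil$ independent uniform samples from $W$.
They miss a target of size at least $\theta/4$ with probability at most $e^{-3}<0.1$.
Call a triple \emph{hit} if $I$ meets its target.
We fix a choice of samples for which at most $0.1|\Phi|$ triples are not hit.
This choice depends only on $H$.

\paragraph{Counting the surviving triples}
It remains to show that a piece $H'$ of $H^I$ contains at most $\frac34|\Phi|$ hit triples.
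We may assume that $H'$ is not a single vertex, so $H'\cap I=\emptyset$.
If $H'$ contains $\phi$, then every vertex that dominates $H'$ lies in $U_\phi$.

A vertex of $B_\phi$ is a parent of $x$ or of $y$, by morality.
If it is intervened on, it therefore dominates any piece containing $\phi$.
So $H'$ contains no hit triple of type (i).
If $H'$ meets at most one branch of $K$, then all its hit triples sit in that branch, and there are at most $|\Phi|/2$ of them.

Suppose now that $H'$ meets two branches of $K$.
No vertex in the target of a far triple of $H'$ dominates $H'$.
By Lemma~\ref{lem:pieces}(c), all hit far triples of $H'$ sit in the same branch of $K$.
Let their number be $p\le|\Phi|/2$.
Since $H'$ meets two branches, no vertex outside $K$ dominates it, and targets of type (iii) avoid $K$.
Lemma~\ref{lem:pieces}(c), applied to $K_C$, now shows that the hit near triples of $C$ in $H'$ all sit in the same branch of $K_C$.
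They are therefore at most half of the near triples of $C$.
In total, $H'$ contains at most $p+(|\Phi|-p)/2\le\frac34|\Phi|$ hit triples.
\end{proof}

When a loss of $\theta+4$ is too large, we spread the separator over several rounds.
The nested samples below follow the usual construction of $\eps$-nets \cite{HW87}.

\begin{lemma}\label{lem:resolve}
Let $K$ be a clique in a connected chordal graph $H$, and let $L\ge\max\{d(H),\ell\}$.
In $t=O(1+\log(L/\ell))$ rounds and with loss $O(t\ell)$, one can ensure that every piece with $d>L/2$ is disjoint from $K$.
\end{lemma}
\begin{proof}
We first choose sets $\emptyset=Q_0\subseteq Q_1\subseteq\dots\subseteq Q_t=K$ with the following property.
If two vertices have the same neighbors in $Q_{j-1}$, then their neighborhoods in $Q_j$ differ in at most $2\ell$ elements.

Construct the sets downwards from $K$.
If the current set has size at most $2\ell$, take the next set to be empty.
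Otherwise take a uniformly random subset of half its size, rounded up.
This misses a given subset of size more than $2\ell$ with probability less than $n^{-2}$, so some choice works for all pairs of vertices.
Since $|K|\le L+1$, the number of sets is as claimed.

By Lemma~\ref{lem:pieces}(a), at most one piece $H'$ has $d(H')>L/2$ at any time.
In round $j$, if such a piece exists, we intervene on $Q_j\cap H'$.
By induction, $H'$ is disjoint from $Q_{j-1}$ at the start of round $j$, and the desired conclusion holds after round $t$.

To bound the loss in round $j$, we may assume that $H'$ meets $K$.
Each $q\in Q_{j-1}$ either dominates $H'$, or has all its neighbors in $H'$ as parents.
If every such $q$ dominates $H'$, set $B=K\cap H'$.
Otherwise, let $q^*$ be the first non-dominating one in the hidden order of $K$, and set $B=\Pa(q^*)\cap H'$.
A vertex of $H'$ adjacent to a later non-dominating $q$ is adjacent to $q^*$ by morality, so it lies in $B$.

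In both cases, $B$ is a clique containing $Q_j\cap H'$, and all vertices of $H'\setminus B$ have the same neighbors in $Q_{j-1}$.
Lemma~\ref{lem:batch}, applied to $H'$, bounds the loss of the round by $2\ell+4$.
\end{proof}

For pieces with small $d$, consider the following \emph{chase}.
In each move, the algorithm intervenes on one vertex of the current piece, and an opponent chooses one of the resulting parts as the new current piece.
The chase ends when the current piece is a single vertex.
Intervening on whole clique separators gives a bound of $O(d\log n)$ moves.
We need the following stronger bound.

\begin{lemma}\label{lem:chase}
From a connected chordal graph $H$, the algorithm can end the chase in $O(d(H)+\log|V(H)|)$ moves.
\end{lemma}
\begin{proof}
Let $d=d(H)\ge1$, and call a piece $H'$ \emph{large} if $d(H')>3d/4$.
We describe an epoch of $O(d)$ moves after which the current piece is not large or has at most $2^{-d}|V(H)|$ vertices.
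Then we start a new epoch from that piece.
The values of $d$ in epochs of the first kind decrease geometrically, and those in epochs of the second kind sum to at most $\log|V(H)|$.
A piece with $d=0$ is a single vertex, so this proves the lemma.

An epoch stops as soon as the current piece is not large.
Interventions on vertices that have left the current piece are omitted.

\paragraph{Shrinking a set}
Given a vertex set $X$, we find a set $X'\subseteq X$ with $|X'|\le\frac34|X|$ and a clique $K$ such that
\begin{equation}\label{eq:shrink}
H'\cap X\subseteq X'\quad\text{for every large piece $H'$ that is current from then on and is disjoint from $K$.}
\end{equation}
We work in the current piece $H_1$ with its hidden orientation $D$, and first replace $X$ by $X\cap H_1$.
Let $K$ be a centroid for $X$ in $H_1$.

Suppose some branch $C$ has $w(C)>d/4$.
Then $C$ contains more than $d/4$ of the at most $d$ vertices of $Z(D)$.
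By Lemma~\ref{lem:pieces}(a), no other branch can contain a large piece, so we take $X'=X\cap C$.

Otherwise, Lemma~\ref{lem:count}(b,c) shows that a branch containing a large piece has $|N(C)|>d/2\ge|K|/4$.
Call a branch \emph{wide} if $|N(C)|\ge|K|/4$.
Five independent uniform vertices of $K$ miss the neighborhood of a wide branch with probability less than $1/4$.
We can therefore choose five vertices so that the wide branches they miss contain at most $|X|/4$ vertices of $X$.
Intervene on these vertices, and let $H_2$ be the resulting current piece.

If one of the five dominates $H_2$, then $H_2$ contains no source of $D$.
A source belongs to $Z(D)$, so $d(H_2)<d(H_1)$.
In this case we start the step again from $H_2$, which happens at most $d$ times in the whole epoch.
If none dominates $H_2$, then Lemma~\ref{lem:pieces}(c) shows that $H_2$ meets at most one branch whose neighborhood was hit.
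Let $X'$ consist of the vertices of $X$ in that branch or in a missed wide branch.
Then $|X'|\le|X|/2+|X|/4$, and \eqref{eq:shrink} holds.

\paragraph{An epoch}
We maintain sets $X,Y$ such that, from now on, every large current piece disjoint from $Y$ is contained in $X$.
Initially $X=V(H)$ and $Y=\emptyset$.
In one iteration, we shrink $X$ to obtain $(X',K_1)$, shrink $Y$ to obtain $(Y',K_2)$, and set
\[
X\gets X',\qquad Y\gets Y'\cup K_1\cup K_2 .
\]
By \eqref{eq:shrink}, a large piece disjoint from the new $Y$ is disjoint from the old $Y$.
It thus lies in the old $X$, and hence in $X'$.
So the invariant is preserved.
Each clique has at most $d+1$ vertices, so $|Y|\le8(d+1)$ throughout.

After $3d$ iterations, $|X|\le2^{-d}|V(H)|$.
We end the epoch by intervening on all of $Y$.
Including restarts, the epoch takes $O(d)$ moves.
\end{proof}

Algorithm~\ref{alg:main} combines these procedures.
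It calls a piece \emph{active} if its value of $\opt$ exceeds $T=m\ell$.
Different pieces are always processed in parallel.

\begin{algorithm}[htb]
\caption{Near-optimal search in few rounds.}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input}: Chordal graph $G$, integer $m\ge8$. Let $T=m\ell$ and $L_i=(4/3)^i\ell$.
\Statex \textbf{Output}: The hidden orientation of $G$.
\State Make all pieces $T$-flat by Lemma~\ref{lem:flatten}.\label{line:flat}
\For{$i=\lceil\log_{4/3}n\rceil,\dots,2,1$}
  \If{$L_i\ge mT$}
    \State In each active piece with $d>L_{i-1}$, intervene on the whole clique $K$ of Lemma~\ref{lem:flat}.
  \Else
    \State Apply Lemma~\ref{lem:flatten} with $\theta=L_i/8$ to each active piece.
    \State In each active piece with $d>L_{i-1}$, apply Lemma~\ref{lem:resolve} with $L=L_i$ to the clique of Lemma~\ref{lem:flat}.
  \EndIf
\EndFor
\State While active pieces remain, make one move of Lemma~\ref{lem:chase} per round in each of them.\label{line:chase}
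\State Run an optimal sequential algorithm on each remaining piece.\label{line:opt}
\end{algorithmic}
\end{algorithm}

When a piece splits in Line~\ref{line:chase}, each active part continues the chase as if the opponent had chosen it.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Line~\ref{line:opt} ensures that the orientation is recovered.
We claim that every active piece has $d\le L_i$ at the start of iteration $i$.
This holds initially.
In either case of the iteration, the pieces to which Lemma~\ref{lem:flat} is applied are $(L_i/8)$-flat; in the first case this uses $m\ge8$.
Each part they produce has $d\le L_i/2$ or is disjoint from $K$.
In the latter case it has $d\le L_i/2+L_i/8+2\le L_{i-1}$, since $L_i\ge16$.
This proves the claim, and shows that every active piece has $d\le\ell$ after the loop.

\paragraph{Number of rounds}
Line~\ref{line:flat} takes $O(\ell)$ rounds.
The $O(\ell)$ iterations with $L_i\ge mT$ take one round each.
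There are $O(\log m)$ iterations with $L_i<mT=m^2\ell$, each taking $O(\ell+\log m)$ rounds.
Line~\ref{line:chase} takes $O(\ell)$ rounds by Lemma~\ref{lem:chase}, and Line~\ref{line:opt} takes at most $T$.
The total is $O(m\log n)$.

\paragraph{Number of interventions}
Write $F=\opt(G)$.
It suffices to bound the loss before Line~\ref{line:opt}.
At any time there are at most $F/T$ active pieces, by Lemma~\ref{lem:opt}.
The values of $d$ on all pieces sum to at most $2F$, by Theorem~\ref{thm:pss} and Lemma~\ref{lem:pieces}(a).
\begin{itemize}
\item Line~\ref{line:flat} has loss $O(\ell F/T)=O(F/m)$.
\item An iteration with $L_i\ge mT$ treats $O(F/L_i)$ pieces, which are $T$-flat. Each has loss at most $T+4$. These losses form a geometric series with sum $O(F/m)$.
\item An iteration with $L_i<mT$ spends $O(\ell)$ interventions per active piece on flattening. It then has loss $O(\ell\log m)$ per active piece. All such iterations together have loss $O((F/T)\,\ell\log^2m)=O(F\log^2m/m)$.
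\item Line~\ref{line:chase} has loss $O(\ell F/T)=O(F/m)$.
\end{itemize}
The algorithm therefore uses at most $F+O(F\log^2m/m)$ interventions.
\end{proof}

\subsection{Worst case lower bound}

We attach many fans to one large clique.
An algorithm that scans the clique from left to right reaches the vertex $u$ of each fan before its vertex $v$.
An algorithm with few rounds must often jump ahead, and an adversary can make every jump land on the vertex $v$ of an untouched fan.

\paragraph{Construction}
Let $K=[k]$ be a clique, divided into $g$ consecutive \emph{groups} of $8s$ vertices each.
A set $S\subseteq K$ is \emph{admissible} if it is the union of some groups and a prefix $[p]$, where $p\ge0$ is a multiple of $s$.
A \emph{label} is a triple $(S,u,v)$ with the following properties.
\begin{itemize}
\item The set $S$ is admissible, and contains $u$ and the whole group of $v$.
\item We have $u<v$, and either $u=v-1$ or $v$ is the first vertex of its group.
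\end{itemize}
For each label we add $2g$ \emph{gadgets}.
A gadget consists of four new vertices $x,z_1,z_2,z_3$, where $z_1\sim z_2\sim z_3$ and $x$ is adjacent to each $z_i$.
Their neighborhoods in $K$ are
\[
N(x)\cap K=S,\qquad N(z_1)\cap K=S\setminus\{v\},\qquad N(z_2)\cap K=N(z_3)\cap K=S\setminus\{u,v\}.
\]
There are no edges between different gadgets.
A gadget together with its $u$ and $v$ induces the fan of Lemma~\ref{lem:fan}.

Listing $K$ first and then each gadget in the order $x,z_1,z_2,z_3$ gives a moral orientation.
So the resulting graph $G$ is chordal, and it is clearly connected.
There are at most $2^g(8g+1)$ admissible sets and at most $k(g+1)$ pairs $(u,v)$.
For $g\ge6$, it follows that
\[
|V(G)|\le k+8g\cdot2^g(8g+1)\cdot k(g+1)\le16^gk .
\]

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first give a sequential algorithm and then an adversary.

\paragraph{A sequential algorithm}
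Fix a moral orientation.
Parent sets are cliques, so each vertex of $K$ has parents in at most one gadget.
Call a gadget \emph{reversed} if $x\to v$.

At most $g$ gadgets are reversed.
To see this, suppose that two of them have arcs $x\to v$ and $x'\to v'$ with $v,v'$ in the same group.
Then $v\ne v'$, and both $x$ and $x'$ are adjacent to the whole group.
Neither $v$ nor $v'$ has a parent in the other's gadget, which gives the directed cycle $x\to v\to x'\to v'\to x$.

The algorithm considers $j=1,\dots,k$ in order.
It skips $j$ if an earlier intervention on the vertex $u$ of a gadget with $v=j$ has shown that $z_1\to u$.
Otherwise it intervenes on $j$.

After this pass, all edges incident to $K$ are determined.
For a skipped vertex $v$, Lemma~\ref{lem:fan}(a) gives $x\to v$ in the gadget that caused the skip.
All edges between $v$ and other gadgets must then point away from $v$.
Let $v'$ be another skipped vertex.
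If $v'\not\sim x$, morality forces $v\to v'$.
If $v'\sim x$, then $v'\to x\to v$, and acyclicity forces $v'\to v$.

By Lemma~\ref{lem:fan}, every gadget that is not reversed is now fully oriented.
In a reversed gadget with $u\to z_1$, it suffices to intervene on $x$.
In a reversed gadget with $z_1\to u$, it suffices to intervene on $x$ and $z_2$.
In the latter case $u$ was not skipped, because the only gadget parent of a skipped vertex is of type $x$.
Hence $v$ was skipped.
Distinct reversed gadgets have distinct vertices $v$, so each adds at most one to the cost $k$ of a full pass.
Thus $\opt(G)\le k+g$.

\paragraph{An adversary}
The adversary builds a sequence of disjoint \emph{blocks} of vertices.
Let $S$ denote the set of vertices of $K$ placed in blocks so far, initially empty.
The adversary keeps $S$ equal to a union of groups and a prefix of $K$.
At the start of each round, no vertex of $K\setminus S$ has been intervened on.
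Write $f=\min(K\setminus S)$, updated whenever $S$ changes.
Given a batch $I$, the adversary does the following.
\begin{enumerate}
\item \emph{Jumps.}
While $I$ contains some $v\in K\setminus S$ with $v\ne f$, it forms a new block as follows.
Let $u=f$ if $v$ is first in its group, and let $u=v-1$ otherwise.
Then $u\notin S$: in the second case, $v-1\in S$ would put $v-1$ in the prefix and force $v=f$.
Let $p$ be the least multiple of $s$ with $p\ge f$, and let $S'$ be the union of $S$, $[p]$ and the group of $v$.
Then $(S',u,v)$ is a label, and $|S'\setminus S|\le9s$.
The adversary picks a gadget with this label that has no vertex in the present batch or an earlier one.
The new block consists of this gadget and $S'\setminus S$, and $S$ becomes $S'$.
\item \emph{Step.}
If afterwards $S\ne K$ and $f\in I$, it appends the block $\{f\}$ and adds $f$ to $S$.
\end{enumerate}
Assume for now that an untouched gadget is always available.

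Consider the following orientations.
The blocks come first, in sequence, each with an arbitrary moral orientation.
The rest of $K$ follows in any order.
The unused gadgets come last, each in the order $x,z_1,z_2,z_3$.
All these orientations are moral.
Indeed, every vertex of a block is adjacent to all vertices of $K$ in earlier blocks, because $u$ and $v$ belong to the new block.
It is adjacent to no gadget vertex in an earlier block.
The same holds for the rest of $K$, and the vertices of unused gadgets have cliques as parent sets.

The adversary answers according to this family.
The outcome at a vertex of an unused gadget is fixed, and that gadget is never used later.
The outcome at a vertex in a block depends only on the earlier blocks and on the orientation inside its own block.
The adversary may therefore play independently inside each block.

In a jump block, it declares the vertex $v$ last.
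This is allowed because the neighbors of $v$ in the block form a clique.
The rest of the block is the join of the path $u\sim z_1\sim z_2\sim z_3$ with a clique of size $|S'\setminus S|-1$.
No outcome has yet been given for any of these vertices, so the adversary can follow Lemma~\ref{lem:join}, answering a batch one vertex at a time.
Together with $v$, this forces at least $|S'\setminus S|+2$ interventions in the block.
A step block accounts for one intervention.

When a correct algorithm stops, $|K\setminus S|\le1$, since the order of $K\setminus S$ is still arbitrary.
Suppose it has used $r<k/4$ rounds and caused $t$ jumps.
Each round has at most one step, so $k-1\le r+9st$.
As $r+1\le k/4$, this gives $t\ge(3k/4)/(9s)=2g/3$.
The number of interventions is at least
\[
|S|+2t\ge k-1+4g/3 .
\]

Finally, suppose that at some jump all $2g$ gadgets with the required label have been touched.
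None of them is in a block, because $v\notin S$.
From then on, the adversary simply appends a singleton block for every intervened vertex of $K\setminus S$.
The orientations described above remain moral.
The blocks account for at least $k-1$ interventions and the touched gadgets for $2g$ more, which is again enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the upper bound, apply Theorem~\ref{thm:upper} with $m=\Theta(\eps^{-1}\log^2(2/\eps))$.

For the lower bound, we may assume that $n$ is large.
In Theorem~\ref{thm:lower}, the ratio $\opt_r(G)/\opt(G)$ is at least
\[
1+\frac{g/3-1}{k+g}\ge1+\frac{1}{54s}.
\]
Let $c_0$ be a large constant.
If $c_0/n\le\eps\le1/55$, take $s=\lfloor1/(55\eps)\rfloor$ and the largest $g$ with $16^g\cdot8gs\le n$.
Then $g\ge6$ and $g=\Theta(\log(\eps n))$, so $R(n,\eps)\ge2gs=\Omega(\eps^{-1}\log(\eps n))$.

If $0\le\eps<c_0/n$, then $R(n,\eps)\ge R(n,c_0/n)=\Omega(n)$, while $R(n,0)\le n$ is trivial.

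If $1/55<\eps\le1$, use the path on $n$ nodes, where binary search gives $\opt=O(\log n)$.
By Theorem~\ref{thm:cs}, achieving this cost with $r\le\log n$ rounds requires $rn^{1/r}=O(\log n)$.
This forces $r=\Omega(\log n)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On every essential graph, $O(\log n)$ rounds bring the worst case cost within any fixed factor $1+\eps$ of the fully adaptive optimum.
The remaining gap closes slowly, and on some graphs it stays positive for $\Omega(n)$ rounds.

For $\eps\ge n^{-0.99}$, our bounds on $R(n,\eps)$ differ by a factor $O(\log^2(2/\eps))$, and we do not know which is closer to the truth.
Both proofs rely on an adversary who chooses the order inside a clique adaptively.
The corresponding question for the expected cost of randomized algorithms may have a different answer.
It would also be interesting to treat the bounded size interventions of \cite{CS23}.

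\begin{thebibliography}{SMG+20}

\bibitem[AAK19]{AAK19}
Arpit Agarwal, Sepehr Assadi, and Sanjeev Khanna.
Stochastic submodular cover with limited adaptivity.
In \emph{SODA}, 2019. arXiv:1810.13351.

\bibitem[BP93]{BP93}
Jean R.~S. Blair and Barry Peyton.
An introduction to chordal graphs and clique trees.
In \emph{Graph Theory and Sparse Matrix Computation}, pages 1--29. Springer, 1993.

\bibitem[Chi95]{Chi95}
David Maxwell Chickering.
A transformational characterization of equivalent Bayesian network structures.
In \emph{UAI}, 1995.

\bibitem[CS23]{CS23}
Davin Choo and Kirankumar Shiragur.
Adaptivity complexity for causal graph discovery.
In \emph{UAI}, 2023. arXiv:2306.05781.

\bibitem[CSB22]{CSB22}
Davin Choo, Kirankumar Shiragur, and Arnab Bhattacharyya.
Verification and search algorithms for causal DAGs.
In \emph{NeurIPS}, 2022. arXiv:2206.15374.

\bibitem[EGS06]{EGS06}
Frederick Eberhardt, Clark Glymour, and Richard Scheines.
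$N-1$ experiments suffice to determine the causal relations among $N$ variables.
In \emph{Innovations in Machine Learning}, pages 97--112. Springer, 2006.

\bibitem[EKM21]{EKM21}
Hossein Esfandiari, Amin Karbasi, and Vahab Mirrokni.
Adaptivity in adaptive submodularity.
In \emph{COLT}, 2021. arXiv:1911.03620.

\bibitem[GGN21]{GGN21}
Rohan Ghuge, Anupam Gupta, and Viswanath Nagarajan.
The power of adaptivity for stochastic submodular cover.
In \emph{ICML}, 2021. arXiv:2106.16115.

\bibitem[GRE84]{GRE84}
John R. Gilbert, Donald J. Rose, and Anders Edenbrandt.
A separator theorem for chordal graphs.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 5(3):306--313, 1984.

\bibitem[HB12]{HB12}
Alain Hauser and Peter B\"uhlmann.
Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs.
\emph{Journal of Machine Learning Research}, 13:2409--2464, 2012.

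\bibitem[HW87]{HW87}
David Haussler and Emo Welzl.
$\eps$-nets and simplex range queries.
\emph{Discrete \& Computational Geometry}, 2:127--151, 1987.

\bibitem[PSS22]{PSS22}
Vibhor Porwal, Piyush Srivastava, and Gaurav Sinha.
Almost optimal universal lower bound for learning causal DAGs with atomic interventions.
In \emph{AISTATS}, 2022. arXiv:2111.05070.

\bibitem[SMG+20]{SMG20}
Chandler Squires, Sara Magliacane, Kristjan Greenewald, Dmitriy Katz, Murat Kocaoglu, and Karthikeyan Shanmugam.
Active structure learning of causal DAGs via directed clique trees.
In \emph{NeurIPS}, 2020.

\bibitem[SZU23]{SZU23}
Kirankumar Shiragur, Jiaqi Zhang, and Caroline Uhler.
Meek separators and their applications in targeted causal discovery.
In \emph{NeurIPS}, 2023. arXiv:2310.20075.

\end{thebibliography}

\appendix

\section{Deferred proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:centroid}]
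Assign each clique on the list to a node of a clique tree that contains it.
Let $K$ be a node whose removal leaves subtrees carrying at most half of the list each.
The nodes that meet a branch of $K$ form a subtree avoiding $K$.
Every listed clique that meets the branch is assigned to that subtree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The last vertex $v$ of a maximal clique $M$ satisfies $\Pa(v)\cup\{v\}=M$.
As observed in \cite{PSS22}, this gives a bijection between the maximal cliques and the vertices outside $Z(D)$.
Part (a) follows.

Under this bijection, the maximal cliques that meet $C$ correspond to all of $C\setminus Z(D)$ and to a subset of $N(C)\setminus Z(D)$.
This gives the last two inequalities of (b).
For an orientation that starts with $K$, the subset is empty, so $w(C)=|Z(D)\cap C|\ge0$.

Every maximal clique other than $K$ meets exactly one branch, which gives (c).

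The maximal cliques that meet $C$ are also maximal in $H[N[C]]$.
Hence $d(H[N[C]])\le|N(C)|+w(C)$, and (d) follows by applying (c) to this subgraph.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
(a) Let $v\in H'$, and suppose that the clique formed by $v$ and its parents in $H'$ can be extended by a vertex $y\in H'$.
The other parents of $v$ dominate $H'$, so $y$ also extends $\Pa(v)\cup\{v\}$.
Thus $Z(D[H'])\subseteq Z(D)$, and Lemma~\ref{lem:count}(a) applies.

(b) A directed path from $v$ to $H'$ enters $H'$ by an arc whose tail dominates $H'$.

(c) We first show that a vertex $x\notin\Des[v]$ with a neighbor $y\in\Des[v]$ is a parent of $v$.
The edge is directed $x\to y$.
If $y\ne v$, then $y$ has a parent $y'\in\Des[v]$.
Morality gives $x\sim y'$, and hence $x\to y'$.
Repeating this argument gives $x\to v$.
Consequently, a connected set that meets $\Des[v]$ and contains no parent of $v$ lies inside $\Des[v]$.

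Now suppose that neither $v_1$ nor $v_2$ dominates $H'$.
Since $H'$ is connected, it contains a vertex of the clique, and this vertex must be a parent of both $v_1$ and $v_2$.
By (b), $H'$ is disjoint from $\Des[v_1]$ and $\Des[v_2]$.
Both vertices lie in the clique, so we may assume that $v_2\in\Des[v_1]$.
For $i=1,2$, the connected set $C_i\cup\{v_i\}$ meets $\Des[v_1]$ without being contained in it.
So both $C_1$ and $C_2$ contain a parent of $v_1$.
These parents are non-adjacent, contradicting morality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Solving the components separately shows that $\opt(G)$ is at most the sum of their optima.
Conversely, every intervention in a component has an outcome that lowers the optimal remaining cost of that component by at most one.
An adversary who always gives such an outcome forces the full sum.

For the second claim, run an optimal algorithm for $G$ on the instance $G^I$, supplying the known directions of the other edges.
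By Theorem~\ref{thm:hb}, the answers agree with a moral orientation of $G$.
The algorithm therefore finishes within $\opt(G)$ interventions.
\end{proof}

\end{document}
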